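# Home range estimation from a geometrically ergodic chain: exact minimax error and optimal sampling schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholaquidis, Fraiman and Hernández-Banadik estimate the home range from a GPS that is alternately on and off, at the Hausdorff rate $(\log^2T/T)^{1/d}$. This rate has one more logarithm than the rate for independent data. We prove that no estimator removes that logarithm when the locations are only known to form a stationary geometrically ergodic chain whose invariant law is standard, in the sense of set estimation. For this class we find the minimax error, with its exact constant, for every deterministic set of observation times. We then optimize the times for a given battery life and duration. Gaps that cycle through $1,2,\dots,G$, for an explicit $G$ that depends on the ergodicity rate, are asymptotically optimal. In a critical range of battery lives every periodic on–off scheme is strictly worse. For smooth home ranges we obtain the minimax rate, which also carries the extra logarithm. Finally, we construct a single chain on the disc for which the extra logarithm appears almost surely. The lower bounds concern the class of chains, and not reflected Brownian motion itself.

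## 1. Introduction

The home range of an animal is the region that it uses in its ordinary activities (Burt, 1943). If it is modelled as the support $S$ of the distribution of the locations, its estimation is a problem of set estimation. Under a standardness condition, $n$ independent locations approximate $S$ at the Hausdorff rate $(\log n/n)^{1/d}$ (Cuevas and Rodríguez-Casal, 2004; Chazal et al., 2013). For smooth sets, the $r$-convex hull attains $(\log n/n)^{2/(d+1)}$ (Rodríguez-Casal, 2007).

Tracking data are dependent, and ecologists measure their information by an effective sample size (Noonan et al., 2019). Cholaquidis et al. (2016) modelled the dependence by reflected Brownian motion. Cholaquidis, Fraiman and Hernández-Banadik (2021), henceforth CFH, consider that process with drift and add a battery constraint: the GPS is on for a time $\delta_1$, off for a time $\delta_2$, and so on up to time $T$. For a suitable period, their Theorem 3.2 gives an error $o((\log^2T/T)^{1/d})$.

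CFH describe the diffusion as a theoretical device, and state that their results hold for geometrically ergodic chains in discrete time. They attribute the second logarithm to mixing. In their Remark 2 they leave open the best choice of $\delta_1,\delta_2$ for a given battery and duration.

A logarithm of this kind arises whenever one thins the data until they are nearly independent, so it might be an artefact of the proof. We show that the answer depends on how geometric ergodicity is understood. If the convergence is uniform in the starting point, a routine argument removes the logarithm. Under the usual definition, where the prefactor may depend on the starting point, it cannot be removed. For that class we compute the minimax error exactly, which allows us to solve the design problem in the minimax sense.

For general dependent sequences, the closest work that we know is Kallel and Louhichi (2023), who bound the Hausdorff distance from above by blocking. Van Werde and Sanders (2024) and Guillaume (2026) study the recovery of boundaries and of homology from reflected Brownian motion, using the structure of that process. We know of no earlier minimax lower bound for support estimation that exhibits the second logarithm.

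Several ingredients come from elsewhere. Counting clumps of visits to a rare set is the idea behind the extremal index and the Poisson clumping heuristic (Leadbetter, 1983; Aldous, 1989), and Robinson and Tawn (2000) study how the sampling frequency affects such clumps. Adamczak (2008) used rare, long excursions to show that a logarithm is needed in Bernstein's inequality for Markov chains, and the example in Section 4 has the same mechanism. Converting a hard family of independent samples into Markov chains is also a known method; see, for instance, Nakul et al. (2026).

## 2. Some Preliminaries

We write $B(x,\varepsilon)$ for a closed ball, $B(A,\varepsilon)$ for the closed $\varepsilon$-neighbourhood of a set, and $d_H$ for the Hausdorff distance. Lebesgue measure is $\mu$, and $\omega_d=\mu(B(0,1))$. The $r$-convex hull $C_r(A)$ is the complement of the union of the open balls of radius $r$ that miss $A$. For finite sets of integers, $|I|$ is the cardinality and $I+F=\{t+f:t\in I,\ f\in F\}$. We put $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$.

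A *sampling scheme* is a deterministic set $I\subset\mathbb Z$ with $n=|I|\ge2$ elements, called fixes. The data are $(X_t)_{t\in I}$, and $\aleph_I=\{X_t:t\in I\}$. An estimator is a measurable function of the data whose values are non-empty compact sets. Constants denoted by $C$ may change from line to line, and never depend on $I$ or on the particular chain.

### 2.1 A brief outline of the results

Theorem 3.2 expresses the minimax error through one combinatorial quantity $v(I)$. Theorem 3.3 shows that $v(I)$ also determines the rate for smooth sets. Theorem 3.5 minimizes $v(I)$, and Theorem 3.6 compares the on–off schemes with the minimum. Theorem 4.1 gives the example on the disc. All proofs are in the Appendix.

### 2.2 Geometrically ergodic chains

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain in $\mathbb R^d$ with kernel $P$, whose invariant law $\pi$ has compact support $S$. Fix positive constants $\alpha,\beta,c,\varepsilon_0$ with $c\varepsilon_0^d\le1$.

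**Definition 2.1.** The chain belongs to the class $\mathcal P$ if the following two conditions hold.

**(G)** There is a function $M$ with $\int M\,d\pi\le\beta$ such that, for $\pi$-almost every $x$,
$$\|P^k(x,\cdot)-\pi\|_{TV}\le M(x)e^{-\alpha k},\qquad k\ge1.$$

**(S)** The law $\pi$ is standard: $\pi(B(x,\varepsilon))\ge c\varepsilon^d$ for $x\in S$ and $0<\varepsilon\le\varepsilon_0$.

Every geometrically ergodic Harris chain satisfies (G) for some $\alpha,\beta$ (Nummelin and Tuominen, 1982). Proposition 1 of CFH says that the reflected diffusion satisfies it with $M$ constant. For comparison we record what the usual second moment argument gives in that case.

**Proposition 1.** *Consider the chains in $\mathcal P$ for which (G) holds with $M\equiv\beta$. There is a $C$ such that, for all large $n$ and every scheme with $n$ fixes,*
$$\mathbb P\{d_H(\aleph_I,S)>C(\log n/n)^{1/d}\}\le1/n.$$

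## 3. The Minimax Error of a Sampling Scheme

**Definition 3.1.** For a scheme $I$ with $n$ fixes and integers $\ell\ge0$, let
$$N_\ell(I)=\min_{\emptyset\ne F\subset\{0,\dots,\ell\}}\frac{|I+F|}{|F|},\qquad v(I)=\max_{\ell\ge0}\frac{\log n-\alpha\ell}{N_\ell(I)}.$$

In additive combinatorics, $N_\ell(I)$ is a magnification ratio in the sense of Plünnecke (see Tao and Vu, 2006).

The formula can be read as follows. Condition (G) allows a region of mass about $e^{-\alpha\ell}$ to have memory of length $\ell$. Up to logarithms, that region contains $ne^{-\alpha\ell}$ cells of the critical mass. If the visits to a cell follow a time pattern $F$, the scheme detects the cell only as well as $|I+F|/|F|$ independent fixes would.

**Theorem 3.2.** *Let $0<\eta<1$ and $\varepsilon_I=(v(I)/c)^{1/d}$. There is an $n_0$, depending only on $\eta,d,\alpha,\beta,c,\varepsilon_0$, such that the following hold for every scheme with $n\ge n_0$ fixes.*

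*a) For every chain in $\mathcal P$,*
$$\mathbb P\{d_H(\aleph_I,S)\le(1+\eta)\varepsilon_I\}\ge1-n^{-\eta/80}.$$
*On this event, the estimator $\hat S=B(\aleph_I,(1+\eta)\varepsilon_I/2)$ satisfies $d_H(\hat S,S)\le(1+\eta)\varepsilon_I/2$.*

*b) For every estimator $\hat S$ there is a chain in $\mathcal P$ for which*
$$\mathbb P\{d_H(\hat S,S)>(1-\eta)\varepsilon_I/2\}\ge1-n^{-\eta/80}.$$

Thus the minimax error is asymptotic to $\varepsilon_I/2$, and it is attained by the estimator of Devroye and Wise (1980). Applying b) to such estimators shows that the worst-case error of $\aleph_I$ itself is asymptotic to $\varepsilon_I$. Neither constant depends on $\beta$.

**Remark 1.** Let $n_{\rm eff}$ be the largest number of fixes that are pairwise more than $\log n/(2\alpha)$ apart. We will show that
$$\frac{\log n}{4n_{\rm eff}}\le v(I)\le\frac{2\log n}{n_{\rm eff}}. \tag{1}$$
This gives the effective sample size a minimax meaning. The term $\ell=0$ in the definition of $v(I)$ is $\log n/n$, the value for independent data.

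The supports used to prove b) are disconnected. However, $v(I)$ also governs smooth home ranges. For $d\ge2$, $r\le1/4$ and $c\le1/\omega_d$, let $\mathcal P_r$ consist of the chains that satisfy (G) and the following conditions:

- $\partial S$ is $C^2$;
- $S$ and $\overline{S^c}$ are unions of closed balls of radius $2r$;
- $\pi$ has a density that is at least $c$ on $S$.

**Theorem 3.3.** *There are $C_1,C_2>0$ such that, uniformly over schemes as $n\to\infty$,*
$$\sup_{\mathcal P_r}\mathbb P\{d_H(C_r(\aleph_I),S)>C_1v(I)^{2/(d+1)}\}\to0,$$
$$\inf_{\hat S}\sup_{\mathcal P_r}\mathbb P\{d_H(\hat S,S)>C_2v(I)^{2/(d+1)}\}\to1.$$
*The lower bound holds even if $S$ is known to be convex and $\pi$ to be uniform.*

### 3.1 The choice of the scheme

Suppose that the battery allows $n$ fixes and that the study lasts $T\ge n$ steps. By Theorem 3.2, the minimax design problem over $\mathcal P$ is to minimize $v(I)$ over the subsets of $\{1,\dots,T\}$ of size $n$.

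**Definition 3.4.** Let $G=\lceil\log n/(2\alpha)\rceil$. The *sweeping scheme* starts at time $1$ and has successive gaps
$$1,2,\dots,G,\ 1,2,\dots,G,\ \dots$$
It stops when the battery or the time runs out. Any remaining fixes are placed at arbitrary unused times.

**Theorem 3.5.** *As $n\to\infty$, uniformly in $T\ge n$,*
$$\min_{I\subset\{1,\dots,T\},\ |I|=n}v(I)\ \sim\ v^*:=\max\Big\{\frac{\log n}{n},\ \frac{\log^2n}{4\alpha T}\Big\},$$
*and the sweeping scheme satisfies $v(I)\sim v^*$.*

The case $n=T$ is a GPS that is always on. Together with Theorems 3.2 and 3.3 it gives the following.

**Corollary 1.** *From $X_1,\dots,X_T$, the minimax error over $\mathcal P$ is asymptotic to*
$$\frac12\Big(\frac{\log^2T}{4\alpha cT}\Big)^{1/d}.$$
*Over $\mathcal P_r$ it has order $(\log^2T/T)^{2/(d+1)}$.*

For integers $p,\delta_1\ge1$ and $\delta_2\ge0$, put $\Delta=\delta_1+\delta_2$. The on–off scheme is
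$$I^{\rm ON}=\{k\Delta+j:\ 0\le k<p,\ 1\le j\le\delta_1\},\qquad n=p\delta_1,\quad T=p\Delta.$$

**Theorem 3.6.** *Consider a sequence of on–off schemes with $n\to\infty$.*

*a) If $\delta_2=o(\log n)$, then $v(I^{\rm ON})\sim\log^2T/(4\alpha T)$.*

*b) If $\alpha T/(n\log n)\to s\in(0,\infty)$, then*
$$\liminf\frac{n\,v(I^{\rm ON})}{\log n}\ge\psi(s):=\max_{k=0,1,\dots}(k+1)(1-ks).$$
*When $\delta_1=1$, the limit exists and equals $\psi(s)$.*

**Remark 2.** By a), short off periods cost nothing, even in the constant. In the regime of b), $\delta_1=1$ is an optimal on–off choice, whereas $nv^*/\log n\to\max\{1,1/(4s)\}$. The two limits agree for $s\ge1/2$. For $0<s<1/2$, the choices $k=1$ and $k=\lfloor1/(2s)\rfloor$ give $\psi(s)>\max\{1,1/(4s)\}$. In that range every on–off scheme is strictly suboptimal.

The case $s=1/4$, that is, $n\sim4\alpha T/\log T$, is of particular interest. The sweeping scheme then has the same asymptotic minimax error as $n$ independent locations, and also the same as the whole trajectory. For every on–off scheme, $v$ is asymptotically at least $\psi(1/4)=3/2$ times as large.

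## 4. An example on the disc

The unfavourable chains in Theorem 3.2 depend on $I$. We now describe one fixed chain, in which the animal lingers near the edge of its home range.

Let $S$ be the unit disc, and let $\pi$ be uniform on $S$. Consider the rings
$$A_i=\Big\{x:\frac1{i+1}<1-\|x\|^2\le\frac1i\Big\},\qquad i\ge1.$$
Put $k_i=1$ for $i<i_0$, and $k_i=\lfloor(\log i-2\log\log i)/\alpha\rfloor$ for $i\ge i_0$. Here $i_0\ge3$ is so large that all $k_i\ge1$ and $\sum_{i\ge i_0}1/(i\log^2i)\le1/4$.

Divide $A_i$ into $k_i$ concentric bands of equal area. Let $\nu$ be the uniform law on the union, over $i$, of the outermost band of $A_i$. The chain moves as follows.

1. From the innermost band of a ring, or from $\partial S$, it jumps to a fresh point with law $\nu$.
2. From any other band of $A_i$, it moves radially into the next band, decreasing $\|x\|^2$ by $\pi(A_i)/k_i$.

**Theorem 4.1.** *This chain is geometrically ergodic with invariant law $\pi$, and it satisfies (G) with $\beta=2e^\alpha+1$. Fix $\delta_1\ge1$ and $\delta_2\ge0$, and let $\aleph_T$ be the on–off sample of the stationary chain up to time $T$. Then*
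$$\Big(\frac{T}{\log^2T}\Big)^{1/2}d_H(\aleph_T,S)\to\frac1{\sqrt{2\alpha}}\quad\text{a.s.}$$

**Remark 3.** The case $\delta_2=0$ is the whole trajectory. So, whatever the scheme, the conclusion of Theorem 3.2 b) of CFH does not extend to all geometrically ergodic chains in the usual sense. Moreover, the disc satisfies (S) for every $c<1/2$, with $\varepsilon_0$ small. Hence this one chain attains the bound of Theorem 3.2 a) on $d_H(\aleph_T,S)$, including its constant.

## 5. Concluding Remarks

Under (G) and (S), the order of the rate of CFH cannot be improved by any estimator. Their on–off scheme is minimax optimal when the off periods are short. When the mean gap between fixes is a multiple $s\log n/\alpha$ with $0<s<1/2$, a fixed period can resonate with the returns of the animal. The sweeping scheme avoids this loss.

The sweeping scheme requires $\alpha$, and the radius in Theorem 3.2 also requires $c$. We have not determined the minimax constant over $\mathcal P_r$, nor the best design for a particular reflected diffusion.

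## 6. Appendix

We write $v=v(I)$ and $N_\ell=N_\ell(I)$, and we assume throughout that $n$ is large.

### 6.1 Proof of (1)

Let $Q_\ell$ be the largest number of fixes that are pairwise more than $\ell$ apart. The greedy construction shows that $Q_\ell$ is also the least number of intervals of $\ell+1$ integers that cover $I$.

The translates of a set $F\subset\{0,\dots,\ell\}$ by separated fixes are disjoint. Also, $|I+\{0,\dots,\ell\}|\le(2\ell+1)Q_\ell$. Therefore, for all $\ell,\ell'$,
$$\frac n{\ell+1}\le Q_\ell\le N_\ell\le2Q_\ell,\qquad Q_\ell\le\Big\lceil\frac{\ell'+1}{\ell+1}\Big\rceil Q_{\ell'}. \tag{2}$$

Let $\ell_0=\lfloor\log n/(2\alpha)\rfloor$, so that $n_{\rm eff}=Q_{\ell_0}$. The term $\ell=\ell_0$ gives the lower bound in (1). For $\ell\le\log n/\alpha$, (2) gives $N_\ell\ge n_{\rm eff}/2$, and the upper bound follows.

Similarly, $N_\ell\ge n_{\rm eff}/4$ for $\ell\le2\log n/\alpha$. We record the consequences
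$$\frac{\log n}{n}\le v\le C\frac{\log^2n}{n},\qquad vN_\ell\ge\frac{\log n}{16}\quad\text{for }\ell\le\frac{2\log n}{\alpha}. \tag{3}$$

### 6.2 Proof of Theorem 3.2 a)

**Lemma 6.1.** *Assume (G), and let $0<\eta<1$. Let $\mathcal A$ be a family of Borel sets, each of mass at least $(1+\eta)v$, such that no point lies in more than $H$ of them. If $n\ge n_0(\alpha,\beta,\eta,H)$, then $\aleph_I$ meets every $A\in\mathcal A$ with probability at least $1-n^{-\eta/40}$.*

*Proof.* Put
$$m=(1+\eta)v,\qquad L=\lceil\log^4n\rceil,\qquad\theta=\log^{-6}n,\qquad q=\lceil3\log n/\alpha\rceil.$$
Note that $|\mathcal A|\le H/m\le Hn$. Let $U_t$ be independent uniform variables on $[0,1]$, independent of the chain, and define
$$Z_A=\{t\in\mathbb Z:\ X_t\in A,\ U_t\le m/\pi(A)\}.$$
Then $\mathbb P\{t\in Z_A\}=m$. It suffices to show that every $Z_A$ meets $I$.

*Step 1: few sets have long memory.* For $k\ge1$ let
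$$b_k(A)=\mathbb P\{0\in Z_A,\ Z_A\cap[k,2L]\ne\emptyset\}.$$
The second event has probability at most $2Lm$. By the Markov property and (G),
$$b_k(A)\le2Lm^2+e^{-\alpha k}\int_AM\,d\pi.$$

Let $\ell_A$ be the least $\ell\ge0$ with $b_{\ell+1}(A)\le\theta m$. By (3), $2Lm\le\theta/2$. So $\ell_A=\ell\ge1$ implies $\int_AM\,d\pi\ge e^{\alpha\ell}\theta m/2$. These integrals sum to at most $H\beta$. Hence, for every $\ell\ge0$,
$$|\{A:\ell_A=\ell\}|\le C\,ne^{-\alpha\ell}\log^6n. \tag{4}$$
In particular, $\ell_A\le2\log n/\alpha\le L$ for every $A$.

*Step 2: counting clumps.* Fix $A$, and write $Z=Z_A$ and $\ell=\ell_A$. A *clump* is a non-empty subset of $Z$ of diameter at most $\ell$, with no other point of $Z$ within distance $L$ of it. Two clumps within distance $L$ of each other coincide. So a set $J$ of diameter at most $L$ meets at most one clump.

Each clump can be written uniquely as $s-F$, with $0\in F\subset\{0,\dots,\ell\}$. Let $w(F)$ be the probability that $s-F$ is a clump, which by stationarity does not depend on $s$. Since $s-F$ meets $J$ exactly when $s\in J+F$,
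$$\mathbb P\{Z\cap J\ne\emptyset\}\ge\mathbb P\{\text{a clump meets }J\}=\sum_Fw(F)\,|J+F|. \tag{5}$$

If $0\in Z$, then $Z\cap[-\ell,\ell]$ is a clump unless there are $s,t\in Z$ with $|s|\le2L$ and $\ell<t-s\le2L$. This exception has probability at most $(4L+1)\theta m$. The equality in (5), with $J=\{0\}$, therefore gives
$$\sum_Fw(F)|F|\ge m(1-C\log^{-2}n). \tag{6}$$

*Step 3: blocking.* Partition $\mathbb Z$ into alternating intervals of $L$ and of $q$ integers. By averaging over shifts, we may assume that the short intervals contain at most $nq/L$ fixes. Let $J_1,J_2,\dots$ be the non-empty intersections of $I$ with the long intervals, and put $p_i=\mathbb P\{Z\cap J_i\ne\emptyset\}$.

Since $N_\ell\ge n/(\ell+1)$, every $F$ satisfies
$$\sum_i|J_i+F|\ge|I+F|-|F|\frac{nq}L\ge|F|N_\ell(1-C\log^{-2}n).$$
Combining this with (5), (6), the definition of $v$ and (3), we get
$$\sum_ip_i\ge(1+\eta/2)vN_\ell\ge\log n-\alpha\ell+\frac\eta{32}\log n.$$

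By (G), the indicators of two events separated by at least $q$ steps have covariance at most $\beta e^{-\alpha q}\le\beta n^{-3}$. There are at most $n$ blocks, so
$$\mathbb P\{Z\cap I=\emptyset\}\le\exp\Big(-\sum_ip_i\Big)+\beta n^{-2}. \tag{7}$$
Summing over $A$ with the help of (4) gives at most $Cn^{-\eta/32}\log^7n+H\beta/n$, which is at most $n^{-\eta/40}$. ∎

To prove a), take a maximal $(\eta\varepsilon_I/2)$-separated subset of $S$. Consider the balls of radius $(1+\eta/2)\varepsilon_I$ centred at its points. Their overlap is bounded in terms of $d$ and $\eta$, and by (S) each has mass at least $(1+\eta/2)v$. If $\aleph_I$ meets them all, then $d_H(\aleph_I,S)\le(1+\eta)\varepsilon_I$. Now apply Lemma 6.1 with $\eta/2$.

For the last assertion, note that $\aleph_I\subset S\subset B(\aleph_I,2a)$ implies $d_H(B(\aleph_I,a),S)\le a$. ∎

### 6.3 Proof of Theorem 3.2 b)

The next lemma shows that it is hard to tell which of many cells has been removed from the support.

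**Lemma 6.2.** *Let $D_0,\dots,D_K$, with $K\ge2$, be disjoint bounded Borel sets of positive volume, with uniform laws $\lambda_0,\dots,\lambda_K$. Let $m>0$ and $u=(K-1)m$, and define*
$$\pi_j=(1-u)\lambda_0+m\sum_{i\ne0,j}\lambda_i,\qquad1\le j\le K.$$
*Suppose that $u\le1/8$ and $3(\ell+1)ue^{\alpha\ell}\le\beta$. Then, for every measurable function $\hat\jmath$ of the data, there are a $j$ and a chain satisfying (G), with invariant law $\pi_j$, for which*
$$\mathbb P\{\hat\jmath=j\}\le\frac7{K-1}\exp\{(1+3u)mN_\ell\}.$$

*Proof.* Let $F$ attain the minimum that defines $N_\ell$.

*Step 1: a finite chain.* Define $\rho$ by $(1-\rho)^{|F|}=1-u$, and put $w=\rho/(K-1)$. Then $|F|\rho\le-\log(1-u)\le u(1+u)$, so
$$|F|w\le(1+u)m,\qquad w\le\rho\le9u/8. \tag{8}$$

Given $j$, let $(\xi_t)$ be independent labels. Each equals $0$ with probability $1-\rho$, and takes each value in $\{1,\dots,K\}\setminus\{j\}$ with probability $w$. Then $Y_t=(\xi_t,\dots,\xi_{t+\ell})$ is a stationary finite Markov chain. Denote its invariant law by $\nu$.

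For a state $y=(y_0,\dots,y_\ell)$, let $\phi(y)$ be the first non-zero coordinate among $y_f$, $f\in F$, or $0$ if there is none. By symmetry, $\mathbb P\{\phi(Y_t)=i\}=\pi_j(D_i)$ for every $i$.

After more than $\ell$ steps, $Y$ has exactly the law $\nu$. Started from the zero vector, its distance from $\nu$ is at most $\ell\rho$ at every positive time. So $Y$ satisfies (G) with $M=\ell\rho e^{\alpha\ell}$ at the zero vector and $M=e^{\alpha\ell}$ elsewhere. Indeed,
$$\int M\,d\nu\le(2\ell+1)\rho e^{\alpha\ell}\le\beta.$$

*Step 2: hiding the state in the location.* We need a Markov chain in $\mathbb R^d$ whose locations reveal essentially only $\phi(Y_t)$. We obtain it from a random code.

Divide each $D_i$ into $\Lambda$ pieces of equal volume. For each piece $E$, choose a Borel map $h_E:E\to[0,1)$ that sends the uniform law to the uniform law. Also choose a shift $V_E$, uniform on $[0,1)$ and independent of everything else.

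For $i\ne j$, partition $[0,1)$ into intervals $J_y$, indexed by the states with $\phi(y)=i$, of lengths $\nu(y)/\pi_j(D_i)$. Put
$$R_y=\bigcup_{E\subset D_{\phi(y)}}\{x\in E:\ h_E(x)+V_E\in J_y\pmod 1\}.$$
These sets are disjoint, and $\pi_j(R_y)=\nu(y)$. Given $V=(V_E)$ and $Y$, draw the $X_t$ independently, with $X_t$ uniform on $R_{Y_t}$.

For each fixed $V$, the location $X_t$ determines $Y_t$. Thus $X$ is a stationary Markov chain with invariant law $\pi_j$. Its total variation distances to equilibrium are those of $Y$, so it satisfies (G).

Given $Y$ and $V$, the piece that contains $X_t$ is uniform among the pieces of $D_{\phi(Y_t)}$. So two fixes share a piece with probability at most $n^2/\Lambda$. When the pieces are distinct, averaging over $V$ makes the locations independent and uniform on their pieces.

Let $X'_t$, $t\in I$, be conditionally independent given $Y$, with laws $\lambda_{\phi(Y_t)}$. We have shown that the law of the data, averaged over $V$, is within $n^2/\Lambda$ in total variation of the law of $X'$.

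*Step 3: unseen labels.* The data $X'$ are generated from $(\xi_s)_{s\in I+F}$ by a randomization that does not involve $j$. Give $j$ the uniform prior, and reveal all these labels. The posterior is then uniform on the non-zero labels that did not appear. There are $1+W$ of them, where $W$ counts those other than $j$. So any rule succeeds with probability at most $\mathbb E[1/(1+W)]$.

By (8), $|I+F|\,w/(1-w)\le(1+3u)mN_\ell$. Hence
$$\mathbb EW=(K-1)(1-w)^{|I+F|}\ge(K-1)\exp\{-(1+3u)mN_\ell\}.$$
The absences of two labels are negatively correlated, because $1-2w\le(1-w)^2$. So $\operatorname{Var}W\le\mathbb EW$, and Chebyshev's inequality gives
$$\mathbb E\frac1{1+W}\le\frac2{\mathbb EW}+\mathbb P\{W<\mathbb EW/2\}\le\frac6{\mathbb EW}.$$

Choose $\Lambda\ge n^2\,\mathbb EW$. The success probability of $\hat\jmath$, averaged over $(j,V)$, is then at most $7/\mathbb EW$. So the same bound holds for some pair $(j,V)$. ∎

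We now prove b). Put
$$\sigma=\eta/8,\qquad\varepsilon=(1-\eta/2)\varepsilon_I,\qquad m=c(1+2\sigma)^d\varepsilon^d\le(1-\eta/4)v.$$
Let $\ell$ attain the maximum that defines $v$. By (3),
$$vN_\ell=\log(ne^{-\alpha\ell})\ge\frac{\log n}{16}.$$
Take $K=1+\lfloor ne^{-\alpha\ell}/\log^4n\rfloor$. Then $u\le Ce^{-\alpha\ell}/\log^2n$, so the hypotheses of Lemma 6.2 hold.

*The sets.* Define $\gamma$ by $(8\gamma\sqrt d)^d=1/(2c)$. Put $b=\lfloor\gamma/\varepsilon\rfloor$ and $\Gamma=4\varepsilon\{1,\dots,b\}^d$. Since $b^d$ has order $1/m$ and $Km\to0$, we can choose distinct points $y_1,\dots,y_K\in\Gamma$. With $e_1$ the first coordinate vector, let
$$D_0=\bigcup_{y\in\Gamma}B(y,\sigma\varepsilon),\qquad D_i=B(y_i+\varepsilon e_1,\sigma\varepsilon).$$
Let $S_j$ be the support of $\pi_j$. Each ball of $D_0$ has mass at least $1/(2b^d)\ge m$.

*Verification of (S).* Let $x\in S_j$, and let $D$ be the small ball that contains $x$. We bound $\pi_j(B(x,t))$ in four cases.

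- If $t\le2\sigma\varepsilon$, then $B(x,t)\cap D$ contains a ball of radius $t/2$. Its mass is at least $m(t/(2\sigma\varepsilon))^d\ge ct^d$.
- If $2\sigma\varepsilon\le t\le(1+2\sigma)\varepsilon$, then $B(x,t)\supset D$, whose mass is at least $m\ge ct^d$.
- If $(1+2\sigma)\varepsilon\le t\le8\gamma\sqrt d$, let $y$ be the grid point attached to $D$. Then $B(x,t)$ contains every ball of $D_0$ centred within $t-(1+2\sigma)\varepsilon$ of $y$. Their number is at least
$$\min\Big\{b,\ 1+\Big\lfloor\frac{t-(1+2\sigma)\varepsilon}{4\varepsilon\sqrt d}\Big\rfloor\Big\}^d\ge\min\Big\{b,\ \frac t{8\varepsilon\sqrt d}\Big\}^d.$$
So their total mass is at least $\frac12(t/(8\gamma\sqrt d))^d=ct^d$.
- If $t>8\gamma\sqrt d$, then $B(x,t)\supset S_j$, and its mass is $1\ge c\varepsilon_0^d$.

*Conclusion.* For $i\ne j$, the point $y_i+(1+\sigma)\varepsilon e_1$ lies in $S_j$ and is at distance $\varepsilon$ from $S_i$. Hence $d_H(S_i,S_j)\ge\varepsilon$.

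Let $\hat\jmath$ be the index of the $S_i$ nearest to $\hat S$. If $d_H(\hat S,S_j)\le(1-\eta)\varepsilon_I/2<\varepsilon/2$, then $\hat\jmath=j$. By Lemma 6.2, for some chain in $\mathcal P$ this has probability at most
$$14\log^4n\,\exp\{[(1+3u)(1-\eta/4)-1]\,vN_\ell\}\le Cn^{-\eta/64}\log^4n\le n^{-\eta/80}.\qquad∎$$

### 6.4 Proof of Theorem 3.3

The geometry is the same as for independent data (Rodríguez-Casal, 2007; Korostelev and Tsybakov, 1993). We give the details because Lemma 6.1 requires bounded overlap.

*Upper bound.* Let $\mathbf n(z)$ be the inner unit normal at $z\in\partial S$, and call $\varrho(x)=\operatorname{dist}(x,\partial S)$ the depth of $x\in S$. Comparison with the two tangent balls of radius $2r$ at $z$ gives
$$|\varrho(x)-\langle x-z,\mathbf n(z)\rangle|\le\frac{\|x-z\|^2}{4r}. \tag{9}$$

Let $h=av^{1/(d+1)}$, with $a$ a large constant. For $z$ in a maximal $h$-separated subset of $\partial S$, consider the cap
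$$\{x\in B(z+2r\mathbf n(z),2r):\ \langle x-z,\mathbf n(z)\rangle\le h^2\}.$$
Its points satisfy $\|x-z\|^2\le4rh^2\le h^2$, and by (9) they have depth at most $2h^2$. Its volume is at least a constant times $h^{d+1}$, so its mass is at least $2v$ when $a$ is large.

Add the balls of radius $r/4$ centred at a maximal $(r/4)$-separated subset of $S$. Their masses are bounded below by a constant. The whole family has bounded overlap. By Lemma 6.1, $\aleph_I$ meets all its members with probability tending to one. Assume that it does.

Let an open ball with centre $y$ and radius $r$ miss $\aleph_I$. Since $\aleph_I$ is $(r/2)$-dense in $S$, we have $s:=\operatorname{dist}(y,S)>0$. Suppose that $s<r$, and write $y=z-s\mathbf n(z)$ with $z\in\partial S$. Some $x\in\aleph_I$ has $\|x-z\|\le2h$ and $\varrho(x)\le2h^2$. By (9),
$$r^2\le\|x-y\|^2=s^2+2s\langle x-z,\mathbf n(z)\rangle+\|x-z\|^2\le s^2+Ch^2.$$

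Thus $s\ge r-Ch^2$, and $C_r(\aleph_I)$ contains every point of $S$ of depth at least $Ch^2$. Every point of $S$ is within $Ch^2$ of such a point. Also $C_r(\aleph_I)\subset S$, because $S$ is $r$-convex. This proves the upper bound.

*Lower bound.* Let $h=\gamma v^{1/(d+1)}$, with $\gamma$ a small constant. Choose $3h$-separated unit vectors $\theta_1,\dots,\theta_K$, with $K$ of order $h^{1-d}$. Fix a smooth radial function $\chi\ge0$, supported in the unit ball, with $\chi(0)>0$. Define
$$S_j=\{t\theta:\ \|\theta\|=1,\ 0\le t\le1-h^2\chi((\theta-\theta_j)/h)\}.$$

If the $C^2$ norm of $\chi$ is small, the principal curvatures of $\partial S_j$ lie in $[1/2,2]$ for all $h\le1$, so $S_j$ is convex. By Blaschke's rolling theorem, a smooth convex body with curvatures at most $2$ is a union of balls of radius $1/2$ (see Walther, 1999). So $S_j$ is admissible. Its tangent plane at $(1-h^2\chi(0))\theta_j$ shows that $d_H(S_i,S_j)\ge\chi(0)h^2$ for $i\ne j$.

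The sets $D_j=B(0,1)\setminus S_j$ are disjoint and congruent. Let $D_0$ be the rest of the ball, and put $m=\mu(D_1)/\mu(S_1)$. Then the law $\pi_j$ of Lemma 6.2 is uniform on $S_j$. Moreover,
$$m\le C\gamma^{d+1}v,\qquad u\le Ch^2=n^{-2/(d+1)+o(1)},\qquad K-1\ge n^{1/4}.$$

The hypotheses of Lemma 6.2 hold with $\ell=\lfloor\log n/(\alpha(d+1))\rfloor$. By (1) and (2), $vN_\ell\le C\log n$. So the bound in that lemma is at most $7n^{-1/4+C\gamma^{d+1}}$, which tends to zero for small $\gamma$. An estimator with error less than $\chi(0)h^2/2$ identifies $j$, and the result follows. ∎

### 6.5 Proof of Theorem 3.5

Let $I\subset\{1,\dots,T\}$. The term $\ell=0$ gives $v\ge\log n/n$. Taking $\ell=\ell_0$ and $F=\{0,\dots,\ell_0\}$ gives
$$v\ge\frac{(\log n-\alpha\ell_0)(\ell_0+1)}{T+\ell_0}\ge\frac{\log^2n}{4\alpha(T+\ell_0)}. \tag{10}$$
Hence $v\ge(1-o(1))v^*$.

Now let $I$ be the sweeping scheme, and let $n'$ be the number of fixes placed before it stops. Every initial run of its gaps has mean at most $(G+1)/2$, so
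$$n'\ge\min\Big\{n,\ \frac{2(T-1)}{G+1}\Big\}.$$
These fixes contain $b$ complete cycles, where $bG\ge n'-G$. For each integer $k\ge0$, at least $b(G-k)$ of their gaps exceed $k$.

Fix $F\subset\{0,\dots,\ell\}$, and let $t<t'$ range over the consecutive pairs among these $n'$ fixes. We count elements of $I+F$ in two ways.

- If $f\in F$ and $t'-t>f$, then $t+f\in[t,t')$. These intervals are disjoint, so $|I+F|\ge\sum_{f\in F}b(G-f)$.
- If $f\in F$ and $t'-t>\ell-f$, then $t'+f\in(t+\ell,t'+\ell]$. These intervals are also disjoint, so $|I+F|\ge\sum_{f\in F}b(G-\ell+f)$.

When the two bounds are averaged, $f$ cancels. Since $2G\ge\log n/\alpha$, we obtain for $\ell<\log n/\alpha$
$$N_\ell\ge bG\Big(1-\frac\ell{2G}\Big)\ge(n'-G)\,\frac{\log n-\alpha\ell}{\log n}.$$
Therefore $v\le\log n/(n'-G)\le(1+o(1))v^*$. ∎

### 6.6 Proof of Theorem 3.6

Suppose that $F\subset\{0,\dots,\ell\}$ occupies $u$ residue classes modulo $\Delta$. Adding $\{0,1\}$ to a proper non-empty subset of $\mathbb Z/\Delta\mathbb Z$ enlarges it. So $\{1,\dots,\delta_1\}+F$ occupies at least $\min\{\Delta,\delta_1+u-1\}$ classes, and each of them contains at least $p$ points of $I^{\rm ON}+F$. Thus
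$$|I^{\rm ON}+F|\ge p\min\{\Delta,\delta_1+u-1\},\qquad|F|\le u(\lfloor\ell/\Delta\rfloor+1). \tag{11}$$

*Part a).* If $u>\delta_2$, then $T|F|/|I^{\rm ON}+F|\le|F|\le\ell+1$. If $u\le\delta_2$, then $u/(\delta_1+u-1)\le(\delta_2+1)/\Delta\le1$, and
$$\frac{T|F|}{|I^{\rm ON}+F|}\le\frac{u(\ell+\Delta)}{\delta_1+u-1}\le\ell+\delta_2+1.$$
Hence $N_\ell\ge T/(\ell+\delta_2+1)$. Maximizing over $\ell$ gives
$$v\le\frac{(\log n+\alpha(\delta_2+1))^2}{4\alpha T}.$$
This matches (10). Finally, $\log n\sim\log T$, because $1\le T/n\le1+\delta_2$.

*Part b).* Fix $k$ with $ks<1$. Put $j=\lfloor k/\delta_1\rfloor$ and $b=\lceil\sqrt{\log n}\,\rceil$, so that $b\le T/n\le\Delta$. Take
$$F=\{0,\Delta,\dots,j\Delta\}+\{0,\dots,b-1\}.$$
Its largest element $\ell$ is at most $kT/n+b$, so $\log n-\alpha\ell\ge(1-ks-o(1))\log n$. Since $(j+1)\delta_1\ge k+1$ and $j/p\le k/n$,
$$N_\ell\le\frac{(p+j)(\delta_1+b)}{(j+1)b}\le n\Big(1+\frac kn\Big)\Big(\frac1b+\frac1{k+1}\Big).$$
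Therefore $\liminf nv/\log n\ge(k+1)(1-ks)$.

If $\delta_1=1$, then (11) gives $N_\ell\ge n/(\lfloor\ell/\Delta\rfloor+1)$. So
$$\frac{nv}{\log n}\le\max_k\,(k+1)\Big(1-\frac{k\alpha\Delta}{\log n}\Big)\to\psi(s).\qquad∎$$

### 6.7 Proof of Theorem 4.1

*Ergodicity.* The jumps cut the trajectory into independent, identically distributed tours. Put $z=\sum_i\pi(A_i)/k_i$, so that $1/2\le z\le1$. A tour crosses $A_i$ with probability $\pi(A_i)/(zk_i)$, and it then has length $k_i$.

Each radial move sends the uniform law on a band to the uniform law on the next band. So the expected number of visits of a tour to a set $A$ is $\pi(A)/z$. In particular, $\pi$ is invariant and the mean length of a tour is $1/z$.

Let $R_j$ be the probability that a tour is longer than $j$. Then $R_0=1$ and
$$\sum_{j\ge1}R_je^{\alpha j}\le2\sum_{i\ge i_0}\pi(A_i)e^{\alpha k_i}\le2\sum_{i\ge i_0}\frac1{i\log^2i}\le\frac12. \tag{12}$$

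Start a tour at time $0$. Let $a_t$ be the probability that a tour starts at time $t$, with $a_t=0$ for $t<0$. For $t\ge0$ we have $\sum_jR_ja_{t-j}=1=z\sum_jR_j$. Hence
$$|a_t-z|\le\sum_{j\ge1}R_j|a_{t-j}-z|.$$
The bound $|a_t-z|\le e^{-\alpha t}$ is trivial for $t<0$. By induction and (12), it holds for all $t$.

Decomposing according to the age of the current tour, we get
$$\|\nu P^t-\pi\|_{TV}\le\sum_{j\ge0}R_j|a_{t-j}-z|\le2e^{-\alpha t}.$$
From $x\in A_i$, a new tour starts after a deterministic number of steps, which is at most $k_i$. So the inequality in (G) holds for every $x\in S$, with $M=2e^{\alpha k_i}$ on $A_i$ and $M=2e^\alpha$ on $\partial S$. By (12), $\int M\,d\pi\le2e^\alpha+1$.

*Upper limit.* Condition (S) holds for each $c<1/2$, with $\varepsilon_0$ small. Apply Theorems 3.2 a) and 3.6 a) along $T_j=\Delta\lceil(1+\eta)^j\rceil$. The error probabilities are summable, and $d_H(\aleph_T,S)$ is non-increasing in $T$. Use the Borel–Cantelli lemma, and then let $\eta\downarrow0$ and $c\uparrow1/2$. This shows that the upper limit is at most $1/\sqrt{2\alpha}$ almost surely.

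*Lower limit.* It is enough to treat the whole trajectory. Fix $0<\eta<1/2$, and put
$$\varepsilon^2=(1-2\eta)\frac{\log^2T}{2\alpha T}.$$
Take $K=\lfloor1/\varepsilon\rfloor$ equally spaced points $x_j\in\partial S$. They are at least $4\varepsilon$ apart.

The ball $B(x_j,\varepsilon)$ meets only rings with $i+1>1/(2\varepsilon)$. These rings have width at most $C\varepsilon^2$, and they have $k_i\ge(1-o(1))\log T/(2\alpha)$. So a tour that meets this ball spends all its $k_i$ steps in $B(x_j,\varepsilon+C\varepsilon^2)$, which has mass $(1+o(1))\varepsilon^2/2$. In particular, no tour meets two of the balls.

Let $w$ be the probability that a tour meets $B(x_j,\varepsilon)$, which does not depend on $j$. The formula for the expected number of visits gives
$$w\le(1+o(1))\frac{\alpha\varepsilon^2}{z\log T}=(1-2\eta+o(1))\frac{\log T}{2zT}.$$
Let $W$ count the balls missed by the first $N=\lceil(1+\eta)zT\rceil$ tours that start after time $0$. For large $T$,
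$$\mathbb EW=K(1-w)^N\ge T^{\eta/3}.$$
As in Lemma 6.2, $\operatorname{Var}W\le\mathbb EW$, so $\mathbb P\{W=0\}\le T^{-\eta/3}$. This is summable along $T_j$.

By the strong law of large numbers, $X_1,\dots,X_T$ are eventually contained in these $N$ tours and the one in progress at time $0$. The latter is at a positive distance from $\partial S$, so it eventually misses all the balls. Hence, almost surely, $d_H(\aleph_T,S)\ge\varepsilon$ for all large $T=T_j$. Use monotonicity in $T$, and let $\eta\downarrow0$. ∎

### 6.8 Proof of Proposition 1

Put $\kappa=2+2\beta/(e^\alpha-1)$, $m=4\kappa\log n/n$ and $\varepsilon=(m/c)^{1/d}$. Cover $S$ by the balls of radius $\varepsilon$ centred at a maximal $\varepsilon$-separated subset. There are at most $C/m$ of them, and each has mass at least $m$.

For one such ball, define $Z$, the blocks $J_i$ and the probabilities $p_i$ as in Lemma 6.1. Since $M\equiv\beta$,
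$$\mathbb P\{s,t\in Z\}\le m(m+\beta e^{-\alpha|t-s|}),\qquad s\ne t.$$
Since $mL\le1$, it follows that $\mathbb E|Z\cap J_i|^2\le\kappa m|J_i|$. By the Cauchy–Schwarz inequality, $p_i\ge m|J_i|/\kappa$.

The blocks contain at least $n/2$ fixes. By (7), the ball is missed with probability at most $(1+\beta)n^{-2}$. A union bound gives $\mathbb P\{d_H(\aleph_I,S)>2\varepsilon\}\le1/n$. ∎

## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* 13, 1000–1034.

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Burt, W. H. (1943). Territoriality and home range concepts as applied to mammals. *J. Mammal.* 24, 346–352.

Chazal, F., Glisse, M., Labruère, C. and Michel, B. (2013). Optimal rates of convergence for persistence diagrams in topological data analysis. arXiv:1305.6239.

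Cholaquidis, A., Fraiman, R. and Hernández-Banadik, M. (2021). Home range estimation under a restricted sampling scheme. arXiv:2106.02035. Statement numbers refer to the revised version.

Cholaquidis, A., Fraiman, R., Lugosi, G. and Pateiro-López, B. (2016). Set estimation from reflected Brownian motion. *J. R. Stat. Soc. B* 78, 1057–1078.

Cuevas, A. and Rodríguez-Casal, A. (2004). On boundary estimation. *Adv. Appl. Probab.* 36, 340–354.

Devroye, L. and Wise, G. L. (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38, 480–488.

Guillaume, T. (2026). Spectral-capacitary bounds for homological recovery from reflected Brownian trajectories. arXiv:2606.23025.

Kallel, S. and Louhichi, S. (2023). Topological reconstruction of compact supports of dependent stationary random variables. arXiv:2307.11674.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

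Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. *Z. Wahrsch. Verw. Gebiete* 65, 291–306.

Nakul, M., Muthukumar, V. and Pananjady, A. (2026). Next-token functional estimation. arXiv:2609.19529.

Noonan, M. J. et al. (2019). A comprehensive analysis of autocorrelation and bias in home range estimation. *Ecol. Monogr.* 89, e01344.

Nummelin, E. and Tuominen, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. *Stochastic Process. Appl.* 12, 187–202.

Robinson, M. E. and Tawn, J. A. (2000). Extremal analysis of processes sampled at different frequencies. *J. R. Stat. Soc. B* 62, 117–135.

Rodríguez-Casal, A. (2007). Set estimation under convexity type assumptions. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 763–774.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

Van Werde, A. and Sanders, J. (2024). Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740.

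Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* 22, 301–316.
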